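# A PPAD-Completeness Threshold for the Implicit Midpoint Step of Periodic Finite-Difference Landau–Lifshitz–Gilbert Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case cost of one implicit midpoint step for the Landau–Lifshitz–Gilbert (LLG) equation on a periodic grid in dimension $d=2$ or $3$, with the nearest-neighbor Laplacian and arbitrary unit data. Let $s=dk/h^2$, let $\alpha$ be the damping, and put $s_*=(1+\alpha^2)/(2\alpha)$. There are three main results. (1) For $\alpha>0$ and exchange as the only field, solving the midpoint equation approximately is PPAD-complete for every fixed rational $s$ in an interval $(s_*,s_1)$, even at a fixed small tolerance. For $\alpha\ge1$ the problem is solvable in polynomial time when $s\le s_*$, so the threshold is exact. For $\alpha<1$ we prove polynomial solvability when $s\le1$. (2) If an arbitrary applied field is part of the input, then for every $\alpha\ge0$ the problem is solvable in polynomial time for $s\le1$ and is PPAD-complete for each fixed rational $s>1$. (3) The hard data in (1) oscillate on the grid scale, but they can be planted in any background, and in three dimensions their exchange energy can tend to zero. For $\alpha\ge5/4$, hardness just above $s_*$ also holds for the Lagrange-multiplier midpoint rule of Qi, Ye, and Guan with the nearest-neighbor Laplacian.

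## 1 Introduction

The implicit midpoint rule is a standard integrator for the LLG equation [1, 4]. It preserves nodal length, satisfies an exact energy law, and converges to weak solutions without any relation between the time step $k$ and the mesh size $h$. These properties presuppose that a nonlinear system is solved at every step. Bartels and Prohl [1] proved convergence of a fixed-point solver for $k\le ch^2$. Later analyses of fixed-point and Newton solvers also couple $k$ to $h$ [7, 14]; see [17] for a recent error analysis of the inexact scheme. The parabolic restriction that implicit exchange was meant to remove thus returns through the solver.

The linear algebra is better understood. Kraus et al. [10] analyzed preconditioners for tangent-plane systems. Qi, Ye, and Guan [15] constructed an FFT–HSS preconditioner on periodic grids and proved a uniform GMRES bound whenever $k/h^2\le C_0$, for any constant $C_0$. Their result for the surrounding Picard iteration is only local and is not uniform in the mesh. This leaves open whether bounded stiffness also makes the nonlinear midpoint system tractable, perhaps with a better outer iteration.

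For the nearest-neighbor Laplacian we show that it does not, unless every problem in PPAD can be solved in polynomial time. PPAD [12] is the complexity class for which computing Brouwer fixed points and Nash equilibria is complete [5]. For $d\in\{2,3\}$, pure exchange, damping $\alpha>0$, and arbitrary unit data, the midpoint step under the condition $k\le C_0h^2$ is PPAD-complete as soon as

$$
C_0>\frac{1+\alpha^2}{2\alpha d}.
$$

For $\alpha\ge1$, a nodal iteration solves the problem in polynomial time up to and including this constant. The coefficients are constant and the grid is uniform, so the whole instance is encoded in the current magnetization. We know of no earlier result of this kind for an implicit step of a fixed constant-coefficient evolution equation.

The main difficulty is that a reduction must control *every* solution of a strongly coupled system. We first show that the step from the checkerboard state has exactly one solution at the critical ratio. Slightly above this ratio, all solutions for nearby data obey a Ginzburg–Landau equation. Small grid-scale oscillations in the data give this equation an arbitrary, possibly nonsymmetric, matrix potential. Nonsymmetry permits one-way couplings, from which we build logical gates.

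Several ideas come from earlier work. Amplitude equations near a threshold go back to [11], and networks of weakly coupled cubic bifurcations are studied in [9]. The rescaling argument follows the method of [13]. The reduction starts from the Pure-Circuit problem [6]. A computational transition at a uniqueness threshold was proved by Sly [16] in the different setting of approximate counting.

Section 2 fixes the scheme and the computational problem. Section 3 gives the solver and the hardness proof. Section 4 treats data of small energy, lower-order fields, and the multiplier form of [15]. Section 5 concludes.

## 2 Preliminaries

We first reduce the midpoint step to a nodal equation. We then define the search problem and state the two complexity results that are used.

### 2.1 Model problem and midpoint scheme

On the unit torus in dimension $d\in\{2,3\}$, consider

$$
\partial_tm=-m\times(\Delta m+h_{\rm low})+\alpha\,m\times\partial_tm,\qquad |m|=1 .
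$$

Let $h=1/N$, and index the $N_g=N^d$ nodes by $x\in(\mathbb Z/N\mathbb Z)^d$. Let $A$ be the average over the $2d$ nearest neighbors, so that $\Delta_h=2dh^{-2}(A-I)$. This is also the mass-lumped linear finite element Laplacian on the standard simplicial subdivision of the grid.

Given nodal unit vectors $m$, the midpoint scheme determines $m^+$ from

$$
\frac{m^+-m}{k}=-\mu\times(\Delta_h\mu+h_{\rm low})+\alpha\,\mu\times\frac{m^+-m}{k},
\qquad \mu=\frac{m+m^+}{2}.
$$

With $s=dk/h^2$ and $g=kh_{\rm low}/2$, this is the equation $r=0$ for the residual

$$
r=\mu+\mu\times(\alpha m+sA\mu+g)-m. \tag{1}
$$

Taking the scalar product with $\mu$ gives

$$
|\mu|^2=\mu\cdot(m+r). \tag{2}
$$

Hence $|\mu|\le1+|r|$, and $|m^+|=1$ when $r=0$. Unless stated otherwise, $g=0$. We write

$$
s_*=\frac{1+\alpha^2}{2\alpha},\qquad
s_0=\begin{cases}s_*,&\alpha\ge1,\\ 1,&0\le\alpha<1.\end{cases}
$$

### 2.2 The computational problem

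Fix $d$, a rational $\alpha\ge0$, and a bounded set $S\subset(0,\infty)$. The input of $\mathrm{MID}(\alpha,S)$ consists of $N$, a rational $s\in S$, rational unit vectors $m(x)$, and an integer $K\ge2$ written in unary. The output is any rational $\mu$ with $\max_x|r(x)|\le1/K$. In $\mathrm{MID}^{\rm ext}(\alpha,S)$, an arbitrary rational field $g$ is also part of the input.

**Brouwer problems** [8, 12]. Consider a family of self-maps $T$ of cubes that are computable in polynomial time and whose Lipschitz constants have polynomial bit length. Finding $\mu$ with $\|T\mu-\mu\|_\infty$ below a given rational tolerance belongs to PPAD.

**Pure-Circuit** [6]. An instance consists of variables and gates, and each variable is the output of exactly one gate. Cycles are allowed. One seeks values in $\{0,1,\bot\}$ satisfying the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
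- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding such values is PPAD-complete.

## 3 Nonlinear solver and complexity analysis

We begin with the tractable range. The hardness proof then passes from the lattice to an elliptic system, from that system to a network of scalar equations, and from the network to Pure-Circuit.

### 3.1 Nodal fixed-point iteration

For $B\in\mathbb R^3$, let $\Phi_m(B)$ be the unique solution of $\mu+\mu\times B=m$. It is rational in $m$ and $B$, and $|\Phi_m(B)|\le1$. Define nodewise

$$
T\mu=\Phi_m(\alpha m+sA\mu+g).
$$

**Proposition 1 (Tractable range).** *Both search problems belong to PPAD. The problems $\mathrm{MID}(\alpha,(0,s_0])$ and $\mathrm{MID}^{\rm ext}(\alpha,(0,1])$ are solvable in polynomial time. For fixed $s<s_0$ and $g=0$, the exact solution is unique, and $O(N_g\log K)$ arithmetic operations suffice.*

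*Proof.* The vector $2\Phi_m(B)-m$ is a Cayley rotation of $m$. It equals $\mathsf q\,m\,\bar{\mathsf q}$ for the unit quaternion $\mathsf q=(1+B)/\sqrt{1+|B|^2}$. Since $|\mathrm d\mathsf q|\le|\mathrm dB|/\sqrt{1+|B|^2}$, we have

$$
\|D\Phi_m(B)\|\le(1+|B|^2)^{-1/2}. \tag{3}
$$

Thus $T$ is $s$-Lipschitz in the norm $\max_x|\cdot|$. With $B=\alpha m+sA\mu+g$, we also have $|r|\le(1+|B|)\,|\mu-T\mu|$. Since $T$ maps $[-1,1]^{3N_g}$ into itself, both problems belong to PPAD.

Now restrict $T$ to the product of the unit balls, which contains all exact solutions by (2). It is a contraction for $s<1$. If $g=0$, $\alpha\ge1$, and $s\le s_*$, then $|B|\ge\alpha-s\ge0$. By (3), the square of the Lipschitz constant is then at most

$$
\frac{s^2}{1+(\alpha-s)^2}=1-\frac{2\alpha(s_*-s)}{1+(\alpha-s)^2}\le\frac{s}{s_*}.
$$

This proves the assertions for fixed $s<s_0$.

If $s$ is within $1/(2K)$ of the endpoint of its range, decrease it by $1/(2K)$. The residual changes by at most $1/(2K)$, and the contraction factor becomes at most $1-c/K$ with a fixed $c>0$. Polynomially many iterations, rounded toward zero to polynomially many bits, therefore suffice. ∎

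### 3.2 The checkerboard state

From now on $\alpha>0$. We work on $\mathbb Z^d$, put $\sigma(x)=(-1)^{x_1+\dots+x_d}$, and identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For data near $\sigma e_3$, write

$$
m=(p,\sigma n),\quad n=\sqrt{1-|p|^2},\qquad \mu=(z,\sigma c),\quad w=1-c .
$$

The complex component of $\mu\times B$ is $\mathrm i(\mu_3B_\perp-B_3z)$. Hence (1) and (2) give

$$
(\alpha n+\mathrm i\sigma-sAc)\,z=s\,c\,Az+(\alpha c+\mathrm i\sigma)\,p+\mathrm i\sigma r_\perp, \tag{4}
$$

$$
c\,(n-c)=|z|^2-\operatorname{Re}(z\bar p)-\mu\cdot r. \tag{5}
$$

Set $\omega=(\alpha+\mathrm i\sigma)/\sqrt{1+\alpha^2}$ and $\kappa=\operatorname{Re}\omega$. Neighboring sites have conjugate values of $\omega$, and

$$
1+\omega^2=2\kappa\omega,\qquad
\alpha+\mathrm i\sigma=2\kappa s_*\omega,\qquad
\alpha+\mathrm i\sigma-s_*=s_*\omega^2,\qquad
\alpha=2\kappa^2s_*. \tag{6}
$$

**Lemma 1 (Rigidity at the critical ratio).** *If $m=\sigma e_3$ and $s=s_*$, then $\mu=m$ is the only solution of $r=0$ on $\mathbb Z^d$.*

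*Proof.* By (5), $|z|^2=cw$. Since (1) excludes $\mu=0$, we have $0<c\le1$. Put $\hat c=Ac$ and $\hat w=Aw=1-\hat c$. The Cauchy–Schwarz inequality gives $|Az|^2\le\hat c\hat w$, and (6) gives

$$
|\alpha+\mathrm i\sigma-s_*\hat c|^2=s_*^2(4\kappa^2\hat w+\hat c^2).
$$

Taking squared moduli in (4) yields $w(4\kappa^2\hat w+\hat c^2)\le(1-w)\hat c\hat w$. Therefore

$$
w\le\frac{\hat c\,\hat w}{\hat c+4\kappa^2\hat w}\le\frac{\hat w}{1+4\kappa^2\hat w}.
$$

The last expression increases with $\hat w$. Taking suprema shows that $\sup w=0$. ∎

**Remark 1 (Loss of uniqueness).** For $s>s_*$, the same data have a circle of further solutions. They are given by $c=s_*/s$ and $z=\bar\omega u$, where $u$ is any constant with $|u|^2=c(1-c)$. For $\alpha\ge1$ and even $N$, the range of uniqueness in Proposition 1 therefore cannot be extended beyond $s_*$.

### 3.3 An amplitude equation with prescribed coefficients

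Put $\gamma=4d\kappa^2$. We consider bounded weak solutions $U:\mathbb R^d\to\mathbb R^2=\mathbb C$ of

$$
-\Delta U+M(X)U+\gamma|U|^2U=f(X), \tag{7}
$$

where $f$ and the real $2\times2$ matrix $M$ are bounded.

**Lemma 2 (Maximum principle).** *If $M\xi\cdot\xi\ge-C_1|\xi|^2$ and $|f|\le C_2$, with $C_1,C_2\ge0$, then $Y=\sup|U|$ satisfies $\gamma Y^3\le C_1Y+C_2$.*

*Proof.* By elliptic regularity, $U$ is continuous and belongs to $H^2_{\rm loc}$. Moreover,

$$
\tfrac12\Delta|U|^2\ge|U|\,(\gamma|U|^3-C_1|U|-C_2).
$$

If the claim fails, the right side has a positive lower bound wherever $|U|$ is close to $Y$. For small $t>0$, the function $|U|^2-t|X|^2$ then attains its maximum at a point near which it is strictly subharmonic. This is impossible. ∎

We now construct data for which the midpoint equation approximates (7). Fix a finite set $\mathcal F$ of *labels* $(M,f)$. A *labeling* assigns a label to each unit cube with integer corners, and thereby defines $M(X)$ and $f(X)$. Put

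$$
a=\Big(\kappa^2+\frac14\Big)\Big(1+\frac{\mathrm i}{\alpha}\Big)+\frac12,\qquad
b=\kappa^2\Big(1-\frac{\mathrm i}{\alpha}\Big)-\frac14 .
$$

We shall use only that

$$
\gamma>0,\qquad \operatorname{Re}a>0,\qquad\operatorname{Im}a\ne0,\qquad b\ne0. \tag{8}
$$

For each label, write $MU=M'U+M''\bar U$ with $M',M''\in\mathbb C$, and set

$$
\rho_\pm=\frac1{2d}\Big(\frac{\operatorname{Re}M'+4d\kappa^2\lambda}{\operatorname{Re}a}\pm\frac{\operatorname{Im}M'}{\operatorname{Im}a}\Big),\qquad
\nu_+=\frac{M''}{db},\qquad \nu_-=0. \tag{9}
$$

Fix $\lambda>0$ so large that $\rho_\pm\ge|\nu_\pm|$ for all labels. We can then choose $\xi_\pm,\xi'_\pm\in\mathbb C$ with

$$
|\xi_\pm|^2+|\xi'_\pm|^2=\rho_\pm,\qquad 2\xi_\pm\xi'_\pm=\nu_\pm .
$$

Let $L$ be a large multiple of $4$, and put $\varepsilon=L^{-2}$. Let $\chi(x)=1$ if $x_1+\dots+x_d\equiv0,1\pmod4$, and $\chi(x)=-1$ otherwise. Every site has exactly $d$ neighbors with each sign of $\chi$. Using the label at $\varepsilon x$, define $m=(p,\sigma n)$ by

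$$
\begin{gathered}
Q_\pm(x)=\xi_\pm\mathrm e^{2\pi\mathrm ix_1/L}+\xi'_\pm\mathrm e^{-2\pi\mathrm ix_1/L},\qquad q=\chi\,Q_\sigma,\\
2\kappa p=\varepsilon(I-A)q+\frac{\varepsilon^3}{2d}f .
\end{gathered} \tag{10}
$$

Call a sequence $(L_j,\alpha_j,s_j)$ *admissible* if

$$
L_j\to\infty,\qquad\alpha_j\to\alpha,\qquad L_j^4\big(s_j/s_*(\alpha_j)-1\big)\to\lambda .
$$

Along such a sequence, $\omega$, $\kappa$, and $s_*$ in lattice formulas are computed from $\alpha_j$. The constants in (7)–(9) are computed from the limit $\alpha$, which may be irrational. We usually omit the index $j$.

**Proposition 2 (Limit of all approximate solutions).** *Along an admissible sequence, take arbitrary labelings and the data (10). Suppose that $|\mu|\le2$ and that $|r|\le\varepsilon^4$ on $\mathcal P=\{|x|_\infty\le L^3\}$. Then, along a subsequence, the labelings stabilize on every bounded set, and*

$$
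U_j(\varepsilon x)=\varepsilon^{-1}\omega(x)z(x)-q(x) \tag{11}
$$

*converges locally uniformly to a bounded solution of (7) for the limit labeling.*

*Proof.* We use the interior gradient estimate for the discrete Poisson equation [3]. On a lattice cube of radius $R$, the neighbor differences of a function $V$ at the center are at most

$$
C\big(R^{-1}\max|V|+R\max|(I-A)V|\big).
$$

Consequently, functions on refining grids that are bounded together with their discrete Laplacians have locally uniformly convergent subsequences.

*Step 1: smallness.* If sites $x_j$ satisfy $\operatorname{dist}(x_j,\mathcal P^c)\to\infty$, then $|\mu(x_j)-m(x_j)|\to0$. Otherwise, translate by vectors that preserve $\sigma$ and pass to a pointwise limit. This gives a solution on $\mathbb Z^d$ that contradicts Lemma 1.

*Step 2: expansion.* Put $u=\omega z$, so that $Az=\omega Au$. Suppose that $c\ge1/2$ and $|u|\le C\eta$ at a site and its neighbors, where $\varepsilon\le\eta\le1$. Since $p=O(\varepsilon)$, equation (5) gives

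$$
w=|u|^2-\operatorname{Re}(\bar\omega u\bar p)+\tfrac12|p|^2+O(\eta^4). \tag{12}
$$

Equation (4) becomes

$$
\begin{aligned}
&(\alpha+\mathrm i\sigma-s)z-sAz-(\alpha+\mathrm i\sigma)p\\
&\qquad=\tfrac\alpha2|p|^2z-s(Aw)z-s\,wAz-\alpha wp+O(\eta^5+\varepsilon^4).
\end{aligned}
$$

Divide by $s_*\omega$ and use (6) and (10). The result is

$$
(I-A)(u-\varepsilon q)=\frac{\varepsilon^3}{2d}f+\mathcal N+O(\eta^5+\varepsilon^4), \tag{13}
$$

where

$$
\mathcal N=\Big(\frac s{s_*}-1\Big)(\bar\omega^2u+Au)+\bar\omega^2(\kappa^2|p|^2-Aw)\,u-wAu-2\kappa^2\bar\omega\,wp=O(\eta^3).
$$

*Step 3: a priori bound.* Let $\Theta(x)=\min\{\operatorname{dist}(x,\mathcal P^c),1/\varepsilon\}$. We claim that $\max_{\mathcal P}\Theta|u|$ stays bounded.

Suppose that it tends to infinity along a subsequence. Let $x_j$ be a maximizer, and put $\eta=|u(x_j)|$. Then $\Theta(x_j)\to\infty$ and $\eta/\varepsilon\to\infty$. By Step 1, $\eta\to0$. Within distance $\Theta(x_j)/2$ of $x_j$ we have $|u|\le2\eta$ and, again by Step 1, $c\ge1/2$.

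Consider

$$
V_j(X)=\eta^{-1}(u-\varepsilon q)(x_j+X/\eta)
$$

on the grid of mesh size $\eta$. By (13), these functions and their discrete Laplacians are bounded on cubes that exhaust $\mathbb R^d$. A subsequence converges to a function $V$ with $|V|\le2$ and $|V(0)|=1$. Locally,

$$
\eta^{-3}\mathcal N=-(1+\bar\omega^2)|V|^2V+o(1).
$$

The mean of $1+\bar\omega^2$ over the two parities is $2\kappa^2$. Hence $\Delta V=\gamma|V|^2V$. Lemma 2 gives $V=0$, a contradiction.

*Step 4: averaging.* By Step 3, $|u|\le C\varepsilon$ for $|x|_\infty\le L^3-L^2$. Equation (13) with $\eta=\varepsilon$ shows that a subsequence of $U_j$ converges locally uniformly to a bounded function $U$. Since $\mathcal F$ is finite, we may assume that the labelings stabilize.

It remains to find the weak limit of the bounded functions $\varepsilon^{-3}\mathcal N$. Sites within two lattice steps of a face of a labeled cube have vanishing density and can be ignored. At all other sites $Aq=O(1/L)$. Thus, up to locally uniform errors $o(1)$,

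$$
\frac u\varepsilon=U+\chi Q_\sigma,\qquad
\frac{Au}\varepsilon=U,\qquad
\frac p\varepsilon=\frac{\chi Q_\sigma}{2\kappa}.
$$

With $\beta=\frac12+\frac1{8\kappa^2}$, equation (12) then gives

$$
\frac w{\varepsilon^2}=|U|^2+\beta|Q_\sigma|^2+\chi\operatorname{Re}\Big[\Big(2-\frac{\bar\omega}{2\kappa}\Big)U\bar Q_\sigma\Big],\qquad
\frac{Aw}{\varepsilon^2}=|U|^2+\beta|Q_{-\sigma}|^2 .
$$

Insert these expressions into $\varepsilon^{-3}\mathcal N$ and average over $\chi=\pm1$. Using $\kappa\bar\omega-\frac12\bar\omega^2=\frac12$, we obtain

$$
\begin{aligned}
&(1+\bar\omega^2)(\lambda-|U|^2)U-\Big[\beta\bar\omega^2|Q_{-\sigma}|^2+\big(\beta+\tfrac12\big)|Q_\sigma|^2\Big]U\\
&\qquad-\big(\kappa\bar\omega-\tfrac14\big)Q_\sigma^2\,\bar U .
\end{aligned}
$$

Next average over $\sigma=\pm1$, and then over one period $L=o(1/\varepsilon)$ in $x_1$. The means of $|Q_\pm|^2$ and $Q_\pm^2$ are $\rho_\pm$ and $\nu_\pm$. At even sites $\omega$ equals $\omega_+=\kappa(1+\mathrm i/\alpha)$, and

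$$
\beta(1+\omega_+^2)+\tfrac12=a,\qquad \kappa\bar\omega_+-\tfrac14=b.
$$

Multiplying (13) by $2d\varepsilon^{-3}$ and passing to the limit therefore gives

$$
-\Delta U=f+4d\kappa^2\lambda U-\gamma|U|^2U-d(a\rho_++\bar a\rho_-)U-d(b\nu_++\bar b\nu_-)\bar U .
$$

By (9), this is (7). ∎

### 3.4 Networks of cubic equations

A *grid network* consists of a set of nodes $v\in\mathbb Z^2$ and directed arcs between them, subject to the following conditions.

- Each arc is a horizontal or vertical segment of length one, or a horizontal segment of length two.
- No two arcs share a unit segment, and each node has at most two incoming arcs.
- Each arc $R$ has a weight $W_R=\pm1$, and each node has a bias $t_v\in\{0,\pm\frac12,-1\}$.

The network may be infinite. The *defect* of real numbers $(y_v)$ at $v$ is

$$
\Big|\,y_v^3-\sum_{R:\,v'\to v}W_R\,y_{v'}-t_v\Big| .
$$

**Lemma 3 (Networks encode circuits).** *From a Pure-Circuit instance one can construct, in polynomial time, a finite grid network of polynomial diameter with the following property. Any $(y_v)$ whose defects are all at most $10^{-2}$ yields a solution of the instance by thresholding.*

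*Proof.* Represent each gate by a vertex. Continue each of its output edges by a binary tree to the gates that read the corresponding variable, or to a sink if there are none. After subdividing edges, this is a simple graph of degree at most three.

Such a graph has an orthogonal grid drawing of polynomial size, computable in polynomial time, in which edges meet only at common endpoints or in proper crossings [2]. Stretch the drawing by the factor five and make each of its grid points a node. At a crossing, assign the node to the vertical path, and let the horizontal path jump over it by an arc of length two.

All weights are $1$ and all biases are $0$, with two exceptions. A NOR vertex has incoming weights $-1$ and bias $-1$. At a PURIFY vertex, the first nodes on the two outgoing paths have biases $+\frac12$ and $-\frac12$. These exceptional nodes represent the variables, and all other nodes are called *copies*. A variable receives the value $1$ if $y_v\ge\frac12$, the value $0$ if $y_v\le-\frac12$, and $\bot$ otherwise.

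The maximum $Y$ of $|y_v|$ satisfies $Y^3\le2Y+1.01$, so $Y<2$. Along two successive copies, the bound $|y|\le2$ improves to $1.27$ and then to $1.1$. Likewise, $y\ge\frac12$ improves to $y\ge0.78$ and then to $y\ge0.9$, and symmetrically for negative values. Further copies preserve the final bounds. Every gate therefore reads numbers in $[-1.1,1.1]$. They are at least $0.9$ for the value $1$ and at most $-0.9$ for the value $0$.

At a NOR vertex, two inputs $0$ give $y^3\ge0.79$, and an input $1$ gives $y^3\le-0.79$. At a PURIFY vertex with value $y$, the outputs satisfy $|y_\pm^3-y\mp\frac12|\le0.01$. If $y\ge0$, then $y_+\ge\frac12$. If $y\le0$, then $y_-\le-\frac12$. If $|y|\ge0.9$, both outputs have the sign of $y$ and modulus at least $\frac12$. All gate rules hold. ∎

We next realize a network by (7). The first component of $U$ will live on boxes representing nodes, and the second on bars representing arcs.

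For a node $v$, let $D_v=6v+(0,5)^2$. Identify an arc between $v$ and $v+je_1$, $j\in\{1,2\}$, with the bar $R=6v+(4,6j+1)\times(2,3)$. Identify an arc between $v$ and $v+e_2$ with $R=6v+(2,3)\times(4,7)$. For $d=3$, take the product of each of these sets with $(0,1)$. Distinct boxes have disjoint closures, and so do distinct bars. Each bar overlaps the boxes at its two ends.

Let $E$ be the first Dirichlet eigenvalue of $D_v$. Let $\psi_v>0$ be its eigenfunction, extended by zero and normalized by $\gamma\int\psi_v^4=1$. For an arc $R:v'\to v$, let $\phi_R\in H_0^1(R)$ solve $-\Delta\phi_R=\psi_{v'}$ in $R$. The strong maximum principle gives $G_R:=\int\phi_R\psi_v>0$.

For $0<\delta\le1$ and $\Lambda>0$, define

$$
\begin{aligned}
M_{11}&=-E\ \text{ on the boxes},& M_{11}&=\Lambda\ \text{ elsewhere},\\
M_{22}&=0\ \text{ on the bars},& M_{22}&=\Lambda\ \text{ elsewhere},\\
M_{21}&=-\delta\ \text{ on }R\cap D_{v'},& M_{12}&=-\delta W_R/G_R\ \text{ on }R\cap D_v,
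\end{aligned} \tag{14}
$$

where the last line applies to each arc $R:v'\to v$. Put $f_1=\delta^3t_v/\int\psi_v$ on $D_v$. All remaining entries of $M$ and $f$ are zero. For fixed $\delta$ and $\Lambda$, one finite set of labels serves all networks. Finally, set

$$
y_v[U]=\frac{\int U_1\psi_v}{\delta\int\psi_v^2}. \tag{15}
$$

**Lemma 4 (The amplitude equation realizes networks).** *There are $\delta$ and $\Lambda$, depending only on $d$ and $\gamma$, with the following property. For every grid network and every bounded solution of (7) with the coefficients above, all defects of $y[U]$ are at most $2\cdot10^{-3}$.*

*Proof.* First consider $\Lambda=\infty$. This means that $U_1$ vanishes outside the boxes, that $U_2$ vanishes outside the bars, and that the following equations hold with homogeneous Dirichlet conditions:

$$
(-\Delta-E)U_1+\gamma|U|^2U_1=\delta\sum_{R:\,v'\to v}\frac{W_R}{G_R}\mathbf 1_RU_2+f_1\quad\text{in }D_v, \tag{16}
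$$

$$
-\Delta U_2+\gamma|U|^2U_2=\delta\,\mathbf 1_{D_{v'}}U_1\quad\text{in }R:v'\to v. \tag{17}
$$

The constants below do not depend on the network or on $\delta$. Let $Y=\sup_v\|U_1\|_{L^4(D_v)}$, which is finite. Write $U_1=\delta y_v\psi_v+U_1^\perp$ on $D_v$.

Testing (17) with $U_2$ gives $\|U_2\|_{H^1(R)}\le C\delta Y$. Testing (16) with $U_1$ and using the spectral gap gives

$$
C^{-1}\|U_1^\perp\|_{H^1(D_v)}^2+\gamma\|U_1\|_{L^4(D_v)}^4\le C(\delta^2Y+\delta^3)Y .
$$

Taking the supremum over $v$ yields $Y\le C\delta$. It follows that $|y_v|\le C$ and $\|U_1^\perp\|_{H^1}\le C\delta^2$.

Since $H^1\subset L^4$, the cubic term in (17) is $O(\delta^4)$ in $L^{4/3}$. Thus $U_2=\delta^2y_{v'}\phi_R+O(\delta^3)$ in $H^1(R)$. Testing (16) with $\psi_v$ now gives

$$
\delta^3y_v^3=\delta^3\Big(\sum_{R:\,v'\to v}W_Ry_{v'}+t_v\Big)+O(\delta^4).
$$

Fix $\delta$ so small that all defects are at most $10^{-3}$.

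Suppose that no finite $\Lambda$ has the asserted property. Take counterexamples with $\Lambda\to\infty$, and translate a violating node to the origin. Along a subsequence, the networks stabilize on bounded sets.

Lemma 2 bounds the solutions independently of $\Lambda$. Test (7) with $\varphi^2U$, where $\varphi$ is a cutoff function. This gives uniform local bounds on $\int|\nabla U|^2$, on $\Lambda\int U_1^2$ outside the boxes, and on $\Lambda\int U_2^2$ outside the bars. A subsequence therefore converges weakly in $H^1_{\rm loc}$ and strongly in $L^4_{\rm loc}$ to a bounded solution of the problem with $\Lambda=\infty$. Its defect at the origin is at least $2\cdot10^{-3}$, a contradiction. ∎

### 3.5 Complexity of the midpoint step

**Theorem 1 (Pure exchange).** *Let $d\in\{2,3\}$, and let $\alpha>0$ be rational. There is $s_1>s_*$ such that $\mathrm{MID}(\alpha,\{s\})$ is PPAD-complete for every rational $s\in(s_*,s_1)$. Hardness holds with a fixed tolerance and with all $m(x)$ in a fixed finite set, both depending only on $d$, $\alpha$, and $s$.*

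*Consequently, $\mathrm{MID}(\alpha,(0,\bar s])$ is PPAD-complete for every $\bar s>s_*$. If $\alpha\ge1$, it is solvable in polynomial time for every $\bar s\le s_*$.*

*Proof.* By Proposition 1, only hardness remains to be shown. Choose $\delta$ and $\Lambda$ by Lemma 4. They determine the finite set $\mathcal F$, and then $\lambda$ in (9).

Consider any admissible sequence with rational $\alpha_j$ and $s_j$. Given a finite grid network, use the labeling (14). Prescribe the data (10) on a lattice cube containing all sites within distance $L^3+1$ of the points $6L^2v$. Place this cube in any sufficiently large periodic grid, and choose arbitrary unit vectors elsewhere. For a field $\mu$, define $y_v^L$ by inserting (11) into (15) and replacing the integral in the numerator by its Riemann sum.

We claim that the following holds for all large $j$:

$$
\begin{gathered}
\text{for every network and every }\mu\text{ with }\max|r|\le L^{-8},\\
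\text{all defects of }y^L\text{ are at most }3\cdot10^{-3}.
\end{gathered} \tag{18}
$$

Otherwise, choose counterexamples along a subsequence and translate a violating node to the origin. The lattice translation is a multiple of $L^2$, so it preserves the form of (10). By (2), $|\mu|\le2$. Proposition 2 then produces a bounded solution of (7) for a limit network. The Riemann sums converge, so its defect at the origin is at least $3\cdot10^{-3}$. This contradicts Lemma 4 and proves (18).

Fix such a $j$. The number $L$ is now a constant that does not depend on the network. The data (10) take finitely many values. Replace each by a rational unit vector so close that the residual changes by at most $L^{-8}/2$ whenever $|\mu|\le2$. Choose $K=2L^8$.

The numbers $y_v^L$ are given by one fixed affine formula in finitely many nearby values of $\mu$. Replace its coefficients by rational approximations that change each defect by less than $10^{-3}$. These finitely many constants are built into the reduction.

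Given a Pure-Circuit instance, construct the network of Lemma 3 and then the rational data above. The grid has polynomial size. By (18), every valid output $\mu$ gives numbers with defects below $10^{-2}$. By Lemma 3, they yield a solution of the instance. Hence

$$
\mathrm{MID}(\alpha_j,\{s_j\})\text{ is PPAD-hard for all large }j. \tag{19}
$$

If no $s_1$ had the asserted property, the assertion would fail along some rational sequence $s_j\downarrow s_*$. Take $\alpha_j=\alpha$, and let $L_j$ be a multiple of $4$ nearest to $\big(\lambda/(s_j/s_*-1)\big)^{1/4}$. This sequence is admissible, which contradicts the construction above. ∎

**Theorem 2 (Dichotomy with an applied field).** *Let $d\in\{2,3\}$, and fix rational $\alpha\ge0$ and $s>0$. Then $\mathrm{MID}^{\rm ext}(\alpha,\{s\})$ is solvable in polynomial time if $s\le1$, and is PPAD-complete if $s>1$.*

*Proof.* Again only hardness remains. For $s>1$, choose $\alpha_\infty>1$ with $s_*(\alpha_\infty)=s$. Let $\lambda$ be the constant associated with $\alpha_\infty$ in the preceding proof.

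The function $s_*$ is continuous and strictly increasing on $(1,\infty)$. Hence there are rational $\alpha_j\to\alpha_\infty$ for which $(4j,\alpha_j,s)$ is admissible. By (19), $\mathrm{MID}(\alpha_j,\{s\})$ is PPAD-hard for some $j$. Its residual equals the residual (1) for damping $\alpha$ and the field $g=(\alpha_j-\alpha)m$. ∎

**Remark 2 (Scope of the hardness results).** The theorems concern the algebraic equation of one step with worst-case data. They do not exclude fast convergence for smooth data, and the same time interval can always be covered by smaller steps. The constants come from compactness and are not explicit. The applied field in Theorem 2 has size $O(1/k)$. Without such a field, hardness at a single fixed ratio is proved only for $s\in(s_*,s_1)$.

## 4 Extensions

### 4.1 Small energy and lower-order fields

The convergence theory for weak solutions assumes bounded exchange energy. In three dimensions, this assumption does not make the step easier.

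**Corollary 1 (Planted instances).** *Let $\alpha$ and $s\in(s_*,s_1)$ be as in Theorem 1. The midpoint step remains PPAD-hard if one adds a field $h_{\rm low}[\mu]$ whose discrete $L^2$ norm is bounded uniformly in $N$ for $|\mu|\le2$. For $d=3$, it remains PPAD-hard when, in addition, the data are restricted by*

$$
\frac h2\sum_{x\sim x'}|m(x)-m(x')|^2\le Ch^{1/4},
$$

*where $C$ is an absolute constant.*

*Proof.* The reduction prescribes $m$ only on a cube of $\ell^d$ sites, where $\ell$ is polynomial in the circuit size and may be enlarged. Take $N=\ell^4$, and set $m=e_3$ outside the cube. For $d=3$, only $O(\ell^3)$ bonds contribute to the energy, which is therefore $O(h\ell^3)=O(h^{1/4})$.

The inverse estimate gives $|g|\le Ckh^{-d/2}\le Ch^{1/2}$. Halve the tolerance of Theorem 1. For large $\ell$, the term $\mu\times g$ then fits into the other half. ∎

The assumption on $h_{\rm low}$ covers periodic demagnetization, uniaxial anisotropy, and bounded applied fields.

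### 4.2 The midpoint rule with a Lagrange multiplier

Qi, Ye, and Guan [15] discretize the tangent-plane form of the equation. With $\Delta_h$ in place of their Fourier Laplacian and $\mathsf v=(m^+-m)/k$, their step for pure exchange is

$$
\alpha\mathsf v+\mu\times\mathsf v+\mathsf r\,\mu=\Delta_h\mu,\qquad\mu\cdot\mathsf v=0,
$$

where $\mathsf r$ is a scalar multiplier. Put $B=\alpha m+sA\mu$. The constraint implies $|\mu|\le1$. For $s<\alpha$, no solution has $\mu(x)=0$, since this would force $B(x)=0$. Taking the cross product with $\mu$ shows that the step is then equivalent to $\tilde r=0$, where

$$
\tilde r=\mu+|\mu|^{-2}\mu\times B-m. \tag{20}
$$

**Proposition 3 (Multiplier form).** *Let $d\in\{2,3\}$, and let $\alpha\ge5/4$ be rational. For every rational $s>s_*$ sufficiently close to $s_*$, the equation $\tilde r=0$ has a solution for all unit data. Finding $\mu$ with $\max|\tilde r|$ below a sufficiently small fixed tolerance is PPAD-hard.*

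*Proof.* We have $\alpha-s_*\ge9/40$, so we may assume $s<\alpha$.

*Existence.* Write $\mu=(m+y)/(1+|y|^2)$ with $y\perp m$. Then $\tilde r=0$ is equivalent to

$$
(B\cdot m)\,y+|\mu|^2\,m\times y=B-(B\cdot m)\,m .
$$

Solve this linear equation for $y$, with $B$ and $|\mu|$ frozen. Since $B\cdot m\ge\alpha-s$, this defines a continuous self-map of the product of the disks $|y|\le s/(\alpha-s)$. Brouwer's theorem gives a solution.

For hardness, we check the three points at which the proof of Proposition 2 changes. Identity (2), and hence (5), still holds with $\tilde r$.

*Passage to pointwise limits.* Put $\hat\mu=\mu/|\mu|$. Equation (20) gives $|\hat\mu\cdot m|\le|\mu|+|\tilde r|$ and $|\hat\mu\times B|\le C|\mu|$. Therefore

$$
\alpha-s(1+\max|\tilde r|)\le B\cdot m\le C(|\mu|+|\tilde r|).
$$

Thus $|\mu|$ stays bounded away from zero, and the limits in Step 1 solve $\tilde r=0$.

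*Rigidity.* For checkerboard data and $s=s_*$, equation (4) is replaced by

$$
(\alpha+\mathrm i\sigma c-s_*\hat c)\,z=s_*c\,Az.
$$

As in Lemma 1, this gives $F(c)\le s_*^2\hat c\hat w$, where

$$
F(t)=\frac{1-t}{t}\big((\alpha-s_*\hat c)^2+t^2\big).
$$

The function $F$ is strictly decreasing on $(0,1]$, because $t^2(1-2t)\le1/27<(9/40)^2$. If $\hat w>0$, then

$$
F(\hat c)-s_*^2\hat c\hat w=\frac{\hat w^2(\alpha^2-\hat c)}{\hat c}>0 .
$$

Hence $w<\hat w$ whenever $\hat w>0$, and $w=0$ whenever $\hat w=0$. After passing to a limit of translates, we may assume that $\sup w$ is attained. It must then be zero.

*Coefficients.* In Step 2 we have $|\mu|^2=1-|z-p|^2+O(\eta^4)$. Thus $\mathcal N$ gains the term

$$
\frac{\mathrm i\sigma\bar\omega}{s_*}\,|z-p|^2(z-p).
$$

In Step 4,

$$
\frac{z-p}{\varepsilon}=\bar\omega\Big(U+\frac{\chi\bar\omega Q_\sigma}{2\kappa}\Big)+o(1).
$$

After division by $\varepsilon^3$, the mean of the new term over $\chi$ is

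$$
\frac{\mathrm i\sigma\bar\omega^2}{\alpha}\Big(2\kappa^2|U|^2U+|Q_\sigma|^2U+\tfrac12\bar\omega^2Q_\sigma^2\bar U\Big).
$$

Steps 3 and 4 therefore hold with $\gamma$, $a$, and $b$ replaced by

$$
\tilde\gamma=\gamma\,\frac{\alpha^2-1}{\alpha^2+1},\qquad
\tilde a=3\kappa^2-\frac54+\frac{\mathrm i}{\alpha}\Big(\frac54-\kappa^2\Big),\qquad
\tilde b=b-\frac{\mathrm i\,\bar\omega_+^4}{2\alpha}.
$$

Since $\frac12<\kappa^2<1$ and $|b|^2=\frac12\kappa^2+\frac1{16}>\frac14$, these constants satisfy (8). The hardness proof of Theorem 1 now applies without further change. ∎

## 5 Conclusions

For the nearest-neighbor Laplacian in two and three dimensions, the nonlinear midpoint system changes its worst-case complexity inside the bounded-stiffness regime. With pure exchange and $\alpha\ge1$, the condition $k\le C_0h^2$ gives a polynomial-time problem for $C_0\le(1+\alpha^2)/(2\alpha d)$ and a PPAD-complete problem for every larger $C_0$. The hardness statement holds for all $\alpha>0$. Unless every PPAD problem is solvable in polynomial time, no Picard iteration, Newton method, or preconditioner can remove the restriction $k=O(h^2)$ for general data. In three dimensions, small exchange energy does not help.

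Three questions remain open. The first is the range $1<s\le s_*$ for pure exchange with $\alpha<1$. The second is hardness at every fixed $s>s_*$ without an applied field. The third is the Fourier Laplacian of [15], which is not covered because Lemma 1 uses the nonnegativity of the stencil $A$.

## References

1. S. Bartels, A. Prohl: Convergence of an implicit finite element method for the Landau–Lifshitz–Gilbert equation. SIAM J. Numer. Anal. 44 (2006).
2. T. Biedl, G. Kant: A better heuristic for orthogonal graph drawings. Comput. Geom. 9 (1998).
3. A. Brandt: Estimates for difference quotients of solutions of Poisson type difference equations. Math. Comp. 20 (1966).
4. M. d'Aquino, C. Serpico, G. Miano: Geometrical integration of Landau–Lifshitz–Gilbert equation based on the mid-point rule. J. Comput. Phys. 209 (2005).
5. C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou: The complexity of computing a Nash equilibrium. SIAM J. Comput. 39 (2009).
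6. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos: Pure-Circuit: Tight inapproximability for PPAD. J. ACM 71 (2024).
7. G. Di Fratta, C.-M. Pfeiler, D. Praetorius, M. Ruggeri: The mass-lumped midpoint scheme for computational micromagnetics: Newton linearization and application to magnetic skyrmion dynamics. Comput. Methods Appl. Math. 23 (2023).
8. K. Etessami, M. Yannakakis: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. 39 (2010).
9. F. C. Hoppensteadt, E. M. Izhikevich: Weakly Connected Neural Networks. Springer (1997).
10. J. Kraus, C.-M. Pfeiler, D. Praetorius, M. Ruggeri, B. Stiftner: Iterative solution and preconditioning for the tangent plane scheme in computational micromagnetics. J. Comput. Phys. 398 (2019).
11. A. C. Newell, J. A. Whitehead: Finite bandwidth, finite amplitude convection. J. Fluid Mech. 38 (1969).
12. C. H. Papadimitriou: On the complexity of the parity argument and other inefficient proofs of existence. J. Comput. Syst. Sci. 48 (1994).
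13. P. Poláčik, P. Quittner, P. Souplet: Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. Duke Math. J. 139 (2007).
14. D. Praetorius, M. Ruggeri, B. Stiftner: Convergence of an implicit–explicit midpoint scheme for computational micromagnetics. Comput. Math. Appl. 75 (2018).
15. H. Qi, C. Ye, X. Guan: Matrix-free FFT–HSS preconditioning for periodic Landau–Lifshitz–Gilbert saddle-point systems. arXiv:2607.15290 (2026).
16. A. Sly: Computational transition at the uniqueness threshold. Proc. 51st IEEE Symposium on Foundations of Computer Science (2010).
17. A. L. Soenjaya: A priori error analysis of a mass-lumped midpoint finite element method with a structure-preserving solver for the Landau–Lifshitz–Gilbert equation with Dzyaloshinskii–Moriya interaction. arXiv:2606.16142 (2026).
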